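\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bP}{\mathbf{P}}
\newcommand{\Net}{\mathit{Net}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\vm}[1]{\mathtt{#1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}

\title{Eliminating Sure Manipulation Beyond Three Candidates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A voter who does not know which method will count the ballots has a \textit{sure} manipulation if one insincere ranking benefits her under every method she considers possible. Holliday and Pacuit proved that certain pairs of methods eliminate sure manipulation for three candidates, when winning sets are compared by weak dominance. We give a pair of resolute methods that eliminates it for all $n\geq 3$ candidates and $m\geq 4$ voters, under weak, optimistic, and pessimistic dominance alike. If every method must be resolute and Condorcet consistent, then $\lfloor\log_2 n\rfloor+1$ methods suffice, even against coalitions. For odd $m\geq 10n^2$, we determine the least number of such methods to within one, in terms of dominating sets in tournaments; it is $(1+o(1))\log_2 n$. For the same electorates, $\Theta(\log^2 n/\log\log n)$ such methods are necessary and sufficient to prevent \textit{safe} manipulation by coalitions, provided the methods depend only on majority margins, and no set of such methods prevents \textit{expected} manipulation when $n\geq 8$.
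\end{abstract}

\section{Introduction}\label{Intro}

The theorems of Gibbard and Satterthwaite \cite{Gibbard,Satterthwaite} and of Duggan and Schwartz \cite{DS} show that, under mild conditions, any method for choosing among three or more candidates sometimes rewards an insincere ballot. Both concern a voter who knows the method. Holliday and Pacuit \cite{HP} asked what happens if she knows only that the method belongs to an \textit{uncertainty set} $S$. They distinguished three standards that an insincere ballot might meet:
\begin{enumerate}
\item \textit{Sure manipulation}: it helps the voter under all methods in $S$.
\item \textit{Safe manipulation}: it helps her under some method and leaves her at least as well off under the rest.
\item \textit{Expected manipulation}: the methods under which it helps her have greater total probability than those under which it hurts her.
\end{enumerate}

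Their main theorem \cite[Theorem 3.6]{HP} says that with three candidates and at least four voters, the pairs $\{\vm{Borda},\vm{Baldwin}\}$ and $\{\vm{Borda},\vm{StrictNanson}\}$ \textit{eliminate} sure weak dominance manipulation: each method can be manipulated alone, but the pair cannot. They also show that these pairs fail with four candidates, and that they fail for optimistic voters with three. Their positive results for four candidates, and for optimists and pessimists, are computer verifications for particular electorate sizes.

Several other lines of work bear on the problem. Elkind and Erd\'elyi \cite{EE} study the complexity of finding a manipulation that succeeds under every method on a list. Strategyproofness results for irresolute methods, such as the Condorcet rule \cite{Gardenfors} and the top cycle \cite{Brandt,BLtop}, can be read as results about an unknown tiebreaking order. Read this way, the Condorcet rule yields an uncertainty set that admits no safe manipulation, with one method for each candidate. Botan and Endriss \cite{BE} show that a tournament solution must be quite indecisive if no voter is to profit from unseating a Condorcet winner. Our lower bounds likewise exploit profiles that are one ballot away from having a Condorcet winner. We know of no earlier work that determines how the size of an uncertainty set must grow with the number of candidates.

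Our results for $n\geq 3$ candidates and $m\geq 4$ voters are as follows. First, a pair of methods always suffices. We give a resolute pair that eliminates sure manipulation for every such $(n,m)$ and all three dominance notions (Theorem \ref{PairThm}). For even $m$, it consists of $\vm{Condorcet}$ and $\vm{MaxMin}$ with fixed tiebreaking. For odd $m$, its first member requires victories by more than one vote. The pairs of Holliday and Pacuit also extend to every $n$ under weak dominance, if the partner of $\vm{Borda}$ is modified on profiles where the Borda count is close (Theorem \ref{BordaThm}).

Second, we ask how many methods are needed if each must elect the Condorcet winner whenever there is one. Let $\gamma(n)=(1+o(1))\log_2 n$ be the largest domination number of a tournament on $n$ vertices. Then $\gamma(n-1)+1$ resolute methods suffice, even against coalitions (Theorem \ref{UpperThm}). For odd $m\geq 10n^2$, fewer than $\gamma(n)$ do not, and against optimists or pessimists it does not help to use irresolute methods (Theorem \ref{LowerThm}). The two bounds differ by at most one and coincide for infinitely many $n$.

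Third, we treat the other two kinds of manipulation for resolute Condorcet consistent methods. A set of $O(\log^2 n/\log\log n)$ methods can prevent safe manipulation by any coalition. For margin-based methods and odd $m\geq 10n^2$, this order of growth is optimal (Theorems \ref{SafeUpper} and \ref{SafeLower}). For the same $m$ and $n\geq 8$, expected manipulation is unavoidable (Theorem \ref{ExpectedThm}).

Section \ref{Prelim} fixes notation. Sections \ref{Sure}, \ref{Safe}, and \ref{Expected} take up the three kinds of manipulation in turn. Section \ref{Prob} compares our results with those on lotteries, and Section \ref{Concl} lists open problems. The three longest proofs are in the Appendix.

\section{Preliminaries}\label{Prelim}

We use the framework of \cite{HP}. There is a set $C$ of $n\geq 3$ candidates and a set $V$ of $m$ voters. A \textit{profile} $\bP$ gives each voter $i$ a strict ranking $\bP_i$ of $C$, written from best to worst. The \textit{margin} $\Net_\bP(x,y)$ is the number of voters ranking $x$ above $y$ minus the number ranking $y$ above $x$. If it is positive, $x$ \textit{beats} $y$. A \textit{Condorcet winner} beats every other candidate. Logarithms are to base 2.

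A \textit{voting method} $f$ maps each profile to a nonempty set of winners. It is \textit{resolute} if this set is always a singleton, which we then identify with its member. It is \textit{Condorcet consistent} if a Condorcet winner is always the sole winner, \textit{margin-based} if it depends only on the margins, and \textit{Pareto} if it never selects a candidate to whom all voters prefer the same rival. Given a linear order $L$ on $C$, the method $f_L$ selects the $L$-first member of $f(\bP)$. We need the following methods.

(1) $\vm{Borda}$ selects the candidates maximizing $s(x)=\sum_y\Net_\bP(x,y)$. This \textit{score} is twice the usual Borda score minus $m(n-1)$, so the average score is 0.

(2) $\vm{Baldwin}$ repeatedly deletes all candidates of lowest score, and $\vm{StrictNanson}$ repeatedly deletes all candidates of negative score. Scores are recomputed among the survivors, who all win once their scores are equal. Both methods are Condorcet consistent.

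(3) $\vm{MaxMin}$ selects the candidates maximizing $\min_{y\neq x}\Net_\bP(x,y)$.

(4) $\vm{Condorcet}$ selects the Condorcet winner if there is one, and all of $C$ otherwise.

(5) $\vm{Clear}$ selects $x$ if $\Net_\bP(x,y)\geq 2$ for all $y\neq x$, and all of $C$ if there is no such \textit{clear winner}. For even $m$, it equals $\vm{Condorcet}$.

(6) $\vm{Smith}$, or the top cycle, selects the smallest nonempty set whose members beat all nonmembers.

\begin{definition}
Let $X,Y\subseteq C$ be nonempty. For voter $i$, the set $Y$ is better than $X$ under
\begin{itemize}
\item \textit{weak dominance} if she ranks every $y\in Y$ at least as high as every $x\in X$, and strictly higher in some case;
\item \textit{optimistic dominance} if she ranks her best member of $Y$ above her best member of $X$;
\item \textit{pessimistic dominance} if she ranks her worst member of $Y$ above her worst member of $X$.
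\end{itemize}
We write $Y>^\Delta_{\bP_i}X$, where $\Delta$ is the dominance notion.
\end{definition}

The three notions agree on singletons, so we may omit $\Delta$ for resolute methods. Each notion requires that $i$ rank some member of $Y$ above some member of $X$.

\begin{definition}[\cite{HP}]
A nonempty set $S$ of methods is \textit{susceptible to sure $\Delta$-manipulation for $(n,m)$} if there are profiles $\bP,\bP'$ differing only in the ranking of one voter $i$ such that $f(\bP')>^\Delta_{\bP_i}f(\bP)$ for all $f\in S$. It \textit{eliminates} sure $\Delta$-manipulation for $(n,m)$ if it is not susceptible but all its nonempty proper subsets are.
\end{definition}

We will often use the observation that a voter cannot increase the margin of one candidate over another if she already ranks the first above the second.

\begin{fact}\label{MarginFact}
If $\Net_{\bP'}(y,x)>\Net_\bP(y,x)$, then some voter with $\bP_i\neq\bP'_i$ ranks $x$ above $y$ in $\bP$.
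\end{fact}

Our lower bounds use McGarvey's construction \cite{McGarvey} in the following form.

\begin{lemma}\label{McG}
Let $M$ be an antisymmetric matrix on $C$ with odd off-diagonal entries, and let $r$ rankings be given. For every odd $m\geq 1+2r+\sum_{\{x,y\}}(|M(x,y)|+1)$, where the sum is over pairs of distinct candidates, some profile with margins $M$ assigns these rankings to $r$ distinct voters.
\end{lemma}

\begin{proof}
Begin with one voter. Let $Z$ rank $C\setminus\{x,y\}$, and let $\overline Z$ be its reverse. Adding the rankings $x\,y\,Z$ and $\overline Z\,x\,y$ raises the margin of $x$ over $y$ by 2 and affects no other pair. So at most $|M(x,y)|+1$ voters correct each pair. Then add each given ranking together with its reverse, and further mutually reversed rankings until there are $m$ voters.
\end{proof}

A profile \textit{realizes} a tournament $T$ on $C$ if $\Net_\bP(x,y)=1$ whenever $x$ beats $y$ in $T$. For odd $m\geq 10n^2$, the lemma realizes any tournament with up to $n^2$ prescribed rankings. We write $\In(x)$ for the set of candidates who beat $x$ in $T$, and $\Out(x)$ for those whom $x$ beats. A set that appears in a ranking is listed in any fixed order.

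\begin{definition}
A set $D$ is \textit{dominating}, in a profile or a tournament, if no candidate beats all members of $D$. (No candidate beats itself.) Let $\gamma(n)$ be the least $k$ such that every tournament on $n$ vertices has a dominating set of size at most $k$.
\end{definition}

It is classical that $\gamma$ is nondecreasing, that $\gamma(3)=2$ and $\gamma(7)=3$, and that
\[(1-o(1))\log n\leq\gamma(n)\leq\lfloor\log(n+1)\rfloor;\]
see Erd\H{o}s \cite{Erdos}.

\section{Sure manipulation}\label{Sure}

To show that a set eliminates manipulation, we must know that its members are manipulable. We settle this first.

\begin{lemma}\label{Individually}
Let $n\geq 3$ and $m\geq 4$. Then $\vm{Clear}_L$ and all resolute Condorcet consistent methods are individually susceptible to manipulation. If $m$ is even, $\vm{Condorcet}$ and $\vm{MaxMin}$ are individually susceptible under both optimistic and pessimistic dominance.
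\end{lemma}

\begin{proof}
The resolute methods in question elect any candidate ranked first by $m-1$ voters. They are therefore onto and non-dictatorial, and hence manipulable by the Gibbard--Satterthwaite theorem. For the second statement with $(n,m)=(3,4)$, let voter 1 have the ranking $abc$ in the following examples, the last of which is from \cite[Example 3.3]{HP}.
\begin{center}
\begin{tabular}{l|l|c|c|c}
method & dominance & voters 2--4 & voter 1 reports & winners\\\hline
$\vm{Condorcet}$ & optimistic & $bac,\ bac,\ cba$ & $acb$ & $\{b\}\to C$\\
$\vm{Condorcet}$ & pessimistic & $abc,\ bac,\ bac$ & $bac$ & $C\to\{b\}$\\
$\vm{MaxMin}$ & optimistic & $bca,\ cab,\ cab$ & $bac$ & $\{c\}\to\{b,c\}$\\
$\vm{MaxMin}$ & pessimistic & $acb,\ bac,\ cba$ & $acb$ & $\{a,b\}\to\{a\}$
\end{tabular}
\end{center}
The last column remains correct if we append new candidates to the bottom of every ranking and then add pairs of mutually reversed rankings.
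\end{proof}

\subsection{A pair of voting methods for any number of candidates}

The idea behind our first theorem is to pair a method that changes its outcome only near a Condorcet winner with one that cannot be manipulated there.

\begin{theorem}\label{PairThm}
Let $n\geq 3$ and $m\geq 4$, and let $L$ be a linear order on $C$.
\begin{enumerate}
\item $\{\vm{Clear}_L,\vm{MaxMin}_L\}$ eliminates sure weak, optimistic, and pessimistic dominance manipulation for $(n,m)$.
\item If $m$ is odd, the same holds with any resolute Condorcet consistent method in place of $\vm{MaxMin}_L$, such as $\vm{Baldwin}_L$ or $\vm{StrictNanson}_L$.
\item If $m$ is even, $\{\vm{Condorcet},\vm{MaxMin}\}$, without tiebreaking, eliminates sure optimistic and pessimistic dominance manipulation for $(n,m)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{Individually}, it remains to show that the pairs are not susceptible. Each has the form $\{f,g\}$, where $f$ is $\vm{Clear}$ or $\vm{Clear}_L$, and $g$ selects only unbeaten candidates whenever some candidate is unbeaten. For part 2, this is because an unbeaten candidate is a Condorcet winner when $m$ is odd.

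Suppose that voter $i$ surely manipulates from $\bP$ to $\bP'$. Since $f(\bP)\neq f(\bP')$, one of the profiles has a clear winner $z$. One voter changes each margin by at most 2, so $z$ is unbeaten in both profiles. Take distinct $x\in g(\bP)$ and $y\in g(\bP')$. Then $x$ is unbeaten in $\bP$ and $y$ is unbeaten in $\bP'$, so
\[\Net_\bP(y,x)\leq 0\leq\Net_{\bP'}(y,x).\]
If $z$ is a clear winner in $\bP$, then $x=z$ and the first inequality is strict. If $z$ is a clear winner in $\bP'$, then $y=z$ and the second is strict. By Fact \ref{MarginFact}, $i$ ranks $x$ above $y$. Thus she ranks no member of $g(\bP')$ above any member of $g(\bP)$, a contradiction.
\end{proof}

The case $(n,m)=(3,6)$ of part 3 was found by computer in \cite[Example 3.10]{HP}.

\subsection{Pairs that contain Borda}

The pairs of Holliday and Pacuit can be repaired for $n\geq 4$ without giving up anonymity or neutrality. Call a profile \textit{close} if its two highest scores $s(x)$, counted with multiplicity, differ by at most $2n-4$. For $g\in\{\vm{Baldwin},\vm{StrictNanson}\}$, define
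\[g^*(\bP)=\begin{cases}\vm{Smith}(\bP)&\text{if $n\geq 4$ and $\bP$ is close,}\\ g(\bP)&\text{otherwise.}\end{cases}\]
This method is anonymous, neutral, and Condorcet consistent. For fixed $n$, it differs from $g$ on only an $O(m^{-1/2})$ fraction of profiles. Indeed, in a uniformly random profile each difference $s(x)-s(y)$ is a sum of $m$ independent copies of a bounded nonconstant variable, so the Berry--Esseen theorem applies.

\begin{theorem}\label{BordaThm}
For all $n\geq 3$ and $m\geq 4$, the pairs $\{\vm{Borda},\vm{Baldwin}^*\}$ and $\{\vm{Borda},\vm{StrictNanson}^*\}$ eliminate sure weak dominance manipulation for $(n,m)$.
\end{theorem}

The case $n=3$ is \cite[Theorem 3.6]{HP}, and the others are proved in Appendix \ref{AppBorda}. The repair works by introducing ties. Corollary \ref{BordaCor} will show that for $n\geq 6$ and large odd $m$, every Condorcet consistent partner of $\vm{Borda}$ needs ties.

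\subsection{Elimination with Condorcet consistent methods}

When $m$ is odd, $\vm{Clear}_L$ can pass over a Condorcet winner. A committee might accept uncertainty about the method only if this never happens. We now show that logarithmically many methods meet this demand and also deter coalitions. For resolute methods, a nonempty coalition $I\subseteq V$ \textit{surely manipulates} $S$ from $\bP$ to $\bP'$ if the profiles agree outside $I$ and, in $\bP$, every member of $I$ ranks $f(\bP')$ above $f(\bP)$ for every $f\in S$.

\begin{lemma}\label{DomLemma}
Let $S$ be a set of resolute Condorcet consistent methods such that $\{f(\bP)\mid f\in S\}$ is dominating in $\bP$ for every profile $\bP$. If $\bP$ or $\bP'$ has a Condorcet winner, then no coalition surely manipulates $S$ from $\bP$ to $\bP'$.
\end{lemma}

\begin{proof}
If $x$ is the Condorcet winner of $\bP$, choose $f\in S$ such that $x$ does not beat $y=f(\bP')$ in $\bP'$. If instead $y$ is the Condorcet winner of $\bP'$, choose $f\in S$ such that $y$ does not beat $x=f(\bP)$ in $\bP$. In both cases $f(\bP)=x$ and $f(\bP')=y$, and either $x=y$ or $\Net_{\bP'}(y,x)>\Net_\bP(y,x)$. By Fact \ref{MarginFact}, some member of the coalition does not gain under $f$.
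\end{proof}

\begin{theorem}\label{UpperThm}
For all $n\geq 3$ and $m\geq 4$, there is a set of at most $\gamma(n-1)+1\leq\lfloor\log n\rfloor+1$ resolute, margin-based, Condorcet consistent methods that no coalition can surely manipulate. Some subset of it with at least two members eliminates sure weak, optimistic, and pessimistic dominance manipulation for $(n,m)$.
\end{theorem}

\begin{proof}
Let $a$ be the first candidate in $L$, and let $k=\gamma(n-1)$. Given $\bP$, form the majority tournament on $C\setminus\{a\}$, orienting tied pairs by $L$. Let $(d_1,\dots,d_k)$ be the lexicographically first list, with repetitions allowed, whose entries form a dominating set of this tournament. Put $d_0=a$. For $0\leq j\leq k$, let $f_j$ elect the Condorcet winner if there is one, and $d_j$ otherwise.

The winners form a dominating set in every profile. So Lemma \ref{DomLemma} excludes sure manipulation when either profile has a Condorcet winner. When neither does, $f_0$ elects $a$ in both, and nobody gains under $f_0$. Finally, a smallest nonempty subset that is not susceptible eliminates sure manipulation. It has at least two members by Lemma \ref{Individually}.
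\end{proof}

The default candidate $a$ may be ranked last by everyone. Against individual voters, we can remove this defect at little cost. Define the \textit{Copeland sequence} of a profile as follows. Let $R_1=C$. If $R_j\neq\varnothing$, let $c_j$ be the member of $R_j$ that maximizes the number of majority wins minus the number of majority losses within $R_j$, with ties broken by $L$. If $R_j=\varnothing$, let $c_j=c_{j-1}$. In both cases, let $R_{j+1}$ consist of the members of $R_j$ who beat $c_j$.

This is the usual greedy construction of a dominating set. When $R_j\neq\varnothing$, the candidate $c_j$ has at least as many wins as losses in $R_j$, so $|R_{j+1}|+1\leq(|R_j|+1)/2$. Hence for $k=\lfloor\log(n+1)\rfloor$, the set $R_{k+1}$ is empty and $\{c_1,\dots,c_k\}$ is dominating.

\begin{proposition}\label{ParetoProp}
For all $n\geq 3$ and $m\geq 4$, sure manipulation is eliminated by a set of at most $\lfloor\log(n+1)\rfloor+2$ methods, each of which is resolute, anonymous, Pareto, Condorcet consistent, and computable in polynomial time.
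\end{proposition}

\begin{proof}
Take the $k$ methods that elect $c_1,\dots,c_k$. They are Condorcet consistent. They are also Pareto: if $c_j\in R_j$ and all voters rank $y$ above $c_j$, then $y$ belongs to $R_j$ and has a strictly better record there than $c_j$. Add two methods that elect the Condorcet winner if there is one, and otherwise the $L$-first and the $L$-last, respectively, of the candidates ranked first by some voter.

By Lemma \ref{DomLemma}, we need only consider a voter who moves between two profiles without Condorcet winners. Let $x$ and $y$ be the original winners of the two added methods. If either is her favorite, she cannot gain under that method. Otherwise, both are ranked first by other voters. Her new first choice cannot both precede $x$ and follow $y$ in $L$, so one of the two winners stays the same. Thus the set is not susceptible, and we pass to a smallest subset as before.
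\end{proof}

\subsection{Cases where logarithmically many methods are needed}

The next theorem, proved in Appendix \ref{AppLower}, shows that dominating sets are unavoidable. It assumes nothing about the methods beyond Condorcet consistency.

\begin{theorem}\label{LowerThm}
Let $n\geq 3$, let $m\geq 10n^2$ be odd, and let $S$ be a nonempty set of Condorcet consistent methods.
\begin{enumerate}
\item If $|S|<\gamma(n)$, then $S$ is susceptible to sure optimistic and to sure pessimistic dominance manipulation for $(n,m)$.
\item If $|\bigcup_{f\in S}f(\bP)|<\gamma(n)$ for every $\bP$, then $S$ is susceptible to sure weak dominance manipulation for $(n,m)$.
\end{enumerate}
If $n\geq 4$ and either hypothesis holds with $\gamma(n-3)$ in place of $\gamma(n)$, then the corresponding conclusion holds for $S\cup\{\vm{Borda}\}$.
\end{theorem}

\begin{corollary}\label{ExactCor}
Let $n\geq 3$, and let $m\geq 10n^2$ be odd. The least size $N$ of a set of resolute Condorcet consistent methods that eliminates sure manipulation for $(n,m)$ satisfies
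\[\gamma(n)\leq N\leq\gamma(n-1)+1.\]
For optimistic or pessimistic dominance, the same bounds hold if irresolute methods are allowed.
\end{corollary}

The bounds meet whenever $\gamma(n)>\gamma(n-1)$, which happens infinitely often. For example, $N=2$ for three candidates and $N=3$ for seven.

\begin{corollary}\label{BordaCor}
Let $n\geq 4$, and let $m\geq 10n^2$ be odd. If $g$ is Condorcet consistent and $\{\vm{Borda},g\}$ eliminates sure weak dominance manipulation for $(n,m)$, then $g$ sometimes selects at least $\gamma(n-3)$ winners. In particular, $g$ is not resolute if $n\geq 6$.
\end{corollary}

\begin{remark}
By Theorem \ref{PairThm}, the parity assumption in Theorem \ref{LowerThm} cannot be dropped. But parity matters only for lone manipulators. Duplicate every voter in the pessimistic construction of Appendix \ref{AppLower}, and add mutually reversed rankings. This shows that for all large even $m$, two voters can surely manipulate any set of fewer than $\gamma(n)$ resolute Condorcet consistent methods.
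\end{remark}

\section{Safe manipulation}\label{Safe}

The sets constructed so far often defeat a manipulation only by leaving one outcome unchanged. To deter a voter who is content with a chance of gain, some outcome must become worse.

\begin{definition}
Let $S$ be a set of resolute methods. A nonempty coalition $I$ \textit{safely manipulates} $S$ from $\bP$ to $\bP'$ if the profiles agree outside $I$, some $f\in S$ has $f(\bP')\neq f(\bP)$, and, in $\bP$, every member of $I$ ranks $f(\bP')$ at least as high as $f(\bP)$ for every $f\in S$.
\end{definition}

For $|I|=1$, this is the safe manipulation of \cite{HP}. Every sure manipulation is safe.

\begin{theorem}\label{SafeUpper}
For all $n\geq 3$ and all $m$, there is a set of $O(\log^2 n/\log\log n)$ resolute, margin-based, Condorcet consistent methods that no coalition can safely manipulate.
\end{theorem}

\begin{proof}
Let $k=\lfloor\log(n+1)\rfloor$, and let $r$ be least such that $r!\geq n^{k+1}$. Then $r=O(\log^2 n/\log\log n)$. We assign a list of candidates to each profile without a Condorcet winner, in such a way that:
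\begin{itemize}
\item[(i)] every candidate fails to beat some entry other than itself;
\item[(ii)] if one list is replaced by a different one, then for any ranking, some position receives a worse candidate.
\end{itemize}
For the finitely many $n$ with $r>n$, use a fixed list of all candidates. Otherwise, begin with the Copeland sequence $c_1,\dots,c_k$, followed by the $L$-first $e\neq c_k$ whom $c_k$ does not beat. This gives (i): a candidate outside the sequence fails to beat one of its terms, each term other than $c_k$ is beaten by the next term, and $c_k$ does not beat $e$.

Next, fix $r$ candidates and an injection from $C^{k+1}$ into the set of their permutations. Append the permutation assigned to $(c_1,\dots,c_k,e)$. Different lists then end in different permutations of the same candidates. For any ranking, the ranks in these two permutations have the same sum, so some position becomes worse. This gives (ii).

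Let $f_j$ elect the Condorcet winner if there is one, and the $j$th entry of the list otherwise. Suppose that a coalition moves from $\bP$ to $\bP'$ and changes some outcome. If neither profile has a Condorcet winner, every member is hurt under some method by (ii). Otherwise, we find a method that moves from $x$ to $y\neq x$ with $\Net_{\bP'}(y,x)>\Net_\bP(y,x)$. If both profiles have Condorcet winners, take these as $x$ and $y$. If only $\bP$ has one, call it $x$ and obtain $y$ from (i) in $\bP'$. If only $\bP'$ has one, call it $y$ and obtain $x$ from (i) in $\bP$. By Fact \ref{MarginFact}, this method hurts a member of the coalition.
\end{proof}

The methods that record the permutation are artificial, and they make up most of the set. Yet among margin-based methods, no construction is smaller by more than a constant factor.

\begin{theorem}\label{SafeLower}
Let $n$ be sufficiently large, and let $m\geq 10n^2$ be odd. Every nonempty set of at most $\log^2 n/(100\log\log n)$ resolute, margin-based, Condorcet consistent methods can be safely manipulated by some coalition.
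\end{theorem}

The proof is in Appendix \ref{AppSafe}.

\section{Expected manipulation}\label{Expected}

Let $\nu$ be a probability distribution on a set $S$ of resolute methods. Following \cite{HP}, a voter has a \textit{$\nu$-expected manipulation} if she can change her ranking so that the methods under which she gains have more $\nu$-probability than those under which she loses.

\begin{theorem}\label{ExpectedThm}
Let $n\geq 8$, and let $m\geq 10n^2$ be odd. For every set $S$ of resolute Condorcet consistent methods and every distribution $\nu$ on $S$, some voter has a $\nu$-expected manipulation at some profile.
\end{theorem}

\begin{proof}
Suppose not. Consider a profile that realizes a tournament and contains, for every $x$, a voter with the ranking $\In(x)\,x\,\Out(x)$. Let $p$ be the distribution of the winner when the method is drawn from $\nu$. By moving $x$ to the top, that voter makes $x$ the Condorcet winner. She gains with probability $p(\Out(x))$ and loses with probability $p(\In(x))$. Hence
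\begin{equation}\label{MLeq}
p(\In(x))-p(\Out(x))\geq 0\quad\text{for every }x\in C.
\end{equation}

Define a tournament $T$ as follows. The set $A=\{a_1,a_2,a_3\}$ forms a cycle. In $B=\{b_1,\dots,b_5\}$, each $b_j$ beats $b_{j+1}$ and $b_{j+2}$, with indices modulo 5. For $j=1,2,3$, let $b_j$ beat $a_j$, and let $A$ win all other contests with $B$. Any further candidates lose to these eight. Obtain $T'$ by reversing the six edges between $A$ and $\{b_4,b_5\}$.

Let $\bP$ realize $T$ and contain the $2n$ voters needed to derive (\ref{MLeq}) for both $T$ and $T'$, as well as a further voter $i$ whose ranking begins
\[b_1\,b_2\,b_3\,a_1\,a_2\,a_3\,b_4\,b_5.\]
If $i$ moves $b_4\,b_5$ to just above $a_1$, the resulting profile $\bP'$ realizes $T'$. Let $p$ and $p'$ be the distributions of the winner in $\bP$ and $\bP'$.

Sum (\ref{MLeq}) for $T$ over $x\in A$. The coefficient of $p(y)$ is the number of wins of $y$ against $A$ minus the number of its losses. This is zero for $y\in A$ and negative otherwise, so $p(A)=1$. Likewise, summing (\ref{MLeq}) for $T'$ over $x\in B$ shows that $p'(B)=1$ and that those five inequalities are equalities. With $q_j=p'(b_j)+p'(b_{j+1})$, they say that $q_{j-2}=q_{j+1}$. So all $q_j$ are equal, whence $p'(b_j)=p'(b_{j+2})$ and $p'$ is uniform on $B$. Thus $i$ gains with probability $3/5$ and loses with probability $2/5$, a contradiction.
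\end{proof}

\section{Relation to probabilistic social choice}\label{Prob}

Drawing a method uniformly from a set $S$ of resolute methods gives a lottery over candidates. A safe manipulation of $S$ improves this lottery in the sense of stochastic dominance \cite[Section 6]{HP}. One could therefore look for uncertainty sets by decomposing the Condorcet consistent probabilistic methods of Brandt and Lederer \cite{BLweak}, which admit no such improvement. But a decomposition needs at least one resolute method for each candidate in the support. Their examples based on the Condorcet rule and on Copeland scores have supports of size linear in $n$, so this route does not give the bounds of Theorems \ref{UpperThm} and \ref{SafeUpper}.

The closest predecessor of Theorem \ref{ExpectedThm} is due to Brandt, Lederer, and Suksompong \cite[Theorem 1]{BLS}. They show that for $n\geq 4$ and odd $m\geq 5$, every Condorcet consistent probabilistic method is manipulable by a voter who compares \textit{independent} draws from the old and new lotteries. They also use nearby Condorcet winners to pin down a lottery, as we do in (\ref{MLeq}). In our setting, the same method is applied to both profiles, so the designer can correlate the two draws. The eight-candidate example is built to defeat every such correlation.

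\section{Conclusion}\label{Concl}

Two resolute methods can eliminate sure manipulation for any $n\geq 3$ and $m\geq 4$. If the methods must also be Condorcet consistent, two still suffice in even electorates, while large odd electorates require $\gamma(n)$ or $\gamma(n)+1$.

Three questions remain. For safe manipulation by a single voter, we have not closed the gap between the lower bound $\gamma(n)$ and the upper bound of Theorem \ref{SafeUpper}. We do not know whether Theorem \ref{SafeLower} holds for methods that are not margin-based. Finally, some of our methods can elect a candidate outside the Smith set, and we do not know whether $O(\log n)$ resolute methods that always choose within it can eliminate sure manipulation.

\appendix

\section{Proof of Theorem \ref{BordaThm}}\label{AppBorda}

\begin{proof}
Let $n\geq 4$, $m\geq 4$, and $g\in\{\vm{Baldwin},\vm{StrictNanson}\}$. Throughout, manipulation means weak dominance manipulation. $\vm{Borda}$ is susceptible for all these $(n,m)$ by \cite[Lemma 3.5]{HP}. Claims 1 and 2 show that the pair is not susceptible, and Claim 3 shows that $g^*$ is.

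\textbf{Claim 1}: if voter $i$ manipulates $\vm{Borda}$ from $\bP$ to $\bP'$, then both profiles are close. Choose $x\in\vm{Borda}(\bP)$ and $y\in\vm{Borda}(\bP')$ such that $i$ ranks $y$ above $x$ in $\bP$. Her contribution to the score of $y$ minus that of $x$ is at least 2 in $\bP$ and at most $2(n-1)$ in $\bP'$. Writing $s$ and $s'$ for the scores in the two profiles, we get
\[\big(s(x)-s(y)\big)+\big(s'(y)-s'(x)\big)\leq 2n-4.\]
Both summands are nonnegative, so each is at most $2n-4$.

\textbf{Claim 2}: $\vm{Smith}$ is not manipulable. This is known (see \cite{Brandt}), and we include the argument. Let $X=\vm{Smith}(\bP)$ and $Y=\vm{Smith}(\bP')$, and suppose that $Y$ is better than $X$ for the deviating voter. Then $X\neq Y$ and $|X\cap Y|\leq 1$. By Fact \ref{MarginFact}, $\Net_{\bP'}(y,x)\leq\Net_\bP(y,x)$ for all $x\in X$ and $y\in Y$.

Suppose that $Y\not\subseteq X$. Every member of $X$ beats every member of $Y\setminus X$ in $\bP$, and hence in $\bP'$. This forces $X\subseteq Y$, so $X=\{x\}$. But then $x$ is the Condorcet winner of $\bP'$, and $Y=X$. Suppose instead that $Y\subseteq X$. Then $Y=\{y\}$, and $y$ beats the other members of $X$ in $\bP'$, and hence in $\bP$. So $y$ is the Condorcet winner of $\bP$, and again $X=Y$. Both cases are contradictory.

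\textbf{Claim 3}: $g^*$ is manipulable. Since $g^*$ is margin-based, we can add mutually reversed rankings, so it suffices to treat $m=4$ and $m=5$. Let $D$ rank the $d=n-3\geq 1$ \textit{extra} candidates other than $a,b,c$, and let $\overline D$ be its reverse. Note that $2n-4=2d+2$.

Case 1: $m=4$. Let $\bP$ consist of
\[b\,c\,a\,D,\qquad c\,a\,b\,\overline D,\qquad a\,D\,b\,c,\qquad a\,\overline D\,b\,c,\]
and let the first voter report $c\,a\,b\,D$ in $\bP'$. The scores of $a,b,c$ are $4d+2,\,0,\,-2$ in $\bP$ and $4d+4,\,-4,\,0$ in $\bP'$. Each extra candidate has score $-4$ in both. So neither profile is close. In $\bP$, either choice of $g$ deletes the extra candidates and $c$, after which $a$ beats $b$. In $\bP'$, it deletes the extra candidates and $b$, after which $a$ and $c$ tie. The outcome moves from $\{a\}$ to $\{a,c\}$, which is better for the first voter.

Case 2: $m=5$. Let $\bP$ consist of
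\[a\,c\,b\,D,\qquad a\,b\,c\,D,\qquad c\,a\,b\,\overline D,\qquad b\,D\,c\,a,\qquad b\,\overline D\,c\,a,\]
and let the first voter report $a\,b\,c\,D$ in $\bP'$. When $a,b,c$ and $e$ extra candidates remain, the scores of $a,b,c$ are $e,\,5e,\,e$ in $\bP$ and $e,\,5e+2,\,e-2$ in $\bP'$. If $e\geq 1$, the extra candidates have scores ranging from $-e-6$ to $e-8$. In $\bP$, therefore, $g$ deletes exactly the extra candidates. Since $\vm{Smith}(\bP)=\{a,b,c\}$ too, we have $g^*(\bP)=\{a,b,c\}$.

In $\bP'$, candidate $b$ leads by $4d+2$, so this profile is not close. If $c$ has been deleted, $a$ and $b$ have scores $e+1$ and $5e-1$. Thus, as long as any third candidate remains, $a$ has nonnegative score and $b$ has positive score. So $a$ and $b$ are the last two candidates, and $a$ beats $b$. Hence $g^*(\bP')=\{a\}$, which is better for the first voter.
\end{proof}

\section{Proof of Theorem \ref{LowerThm}}\label{AppLower}

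\begin{proof}
We treat the statements with and without $\vm{Borda}$ together. With $\vm{Borda}$, set aside three candidates $U=\{u,v,z\}$. Without it, let $U=\varnothing$ and omit $u,v,z$ from everything below. Let $T$ be a tournament on $X=C\setminus U$ with no dominating set of size less than $\gamma(|X|)$. Then
\begin{equation}\label{Weq}
\text{for every $W\subseteq C$ with $|W|<\gamma(|X|)$, some $x\in X$ has $W\subseteq\Out(x)\cup U$.}
\end{equation}

Define margin matrices $M^-$ and $M^+$ as follows. In both, the edges of $T$ have margin 1, each member of $X$ beats each member of $U$ by 3, $u$ beats $v$ by 1, and $v$ beats $z$ by $8n+1$. Finally, $u$ beats $z$ by $8n-3$ in $M^-$ and by $8n+1$ in $M^+$. Lemma \ref{McG} supplies profiles with these margins and up to $n$ prescribed rankings, since
\[1+2n+n(n-1)+6(n-3)+16n\leq 10n^2.\]

When $U\neq\varnothing$, the difference $s(u)-s(v)$ is $-2$ in $M^-$ and $2$ in $M^+$. Both $u$ and $v$ have score at least $5n+7$, while every other score is at most $n+5$. One voter changes each score by at most $2(n-1)$. So in any profile within one ballot of these margins, only $u$ and $v$ can be $\vm{Borda}$ winners.

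Case 1: pessimistic or weak dominance. Take $\bP$ with margins $M^-$ that contains, for every $x\in X$, a voter with the ranking
\[\In(x)\;x\;\Out(x)\;u\;v\;z.\]
For pessimistic dominance, form $W$ by choosing one member of $f(\bP)$ for each $f\in S$. For weak dominance, let $W=\bigcup_{f\in S}f(\bP)$. Choose $x$ by (\ref{Weq}), and obtain $\bP'$ by letting the corresponding voter report
\[u\;z\;x\;v\;(X\setminus\{x\}).\]
The margins of $x$ over $\In(x)$ rise from $-1$ to 1, those over $\Out(x)$ are unchanged, and those over $U$ remain positive. So every $f\in S$ selects $\{x\}$ in $\bP'$. The voter sincerely ranks $x$ above all of $W$, so she gains under every $f\in S$. When $U\neq\varnothing$, the distance from $u$ to $v$ on her ballot grows from 1 to 3, and $s(u)-s(v)$ rises from $-2$ to 2. The $\vm{Borda}$ outcome moves from $\{v\}$ to $\{u\}$, which is also a gain.

Case 2: optimistic dominance. This time we begin with the insincere profile. Take $\bP'$ with margins $M^+$ that contains, for every $x\in X$, a voter with the ranking
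\[(X\setminus\{x\})\;u\;z\;x\;v.\]
Form $W$ by choosing one member of $f(\bP')$ for each $f\in S$, and choose $x$ by (\ref{Weq}). Obtain $\bP$ by giving the corresponding voter the ranking
\[u\;v\;z\;\Out(x)\;x\;\In(x).\]
As in Case 1, $x$ is the Condorcet winner of $\bP$. Each $f(\bP')$ contains a member of $W$, which the voter sincerely ranks above $x$. So she gains under every $f\in S$ by moving from $\bP$ to $\bP'$. When $U\neq\varnothing$, the $\vm{Borda}$ outcome again moves from $\{v\}$ to $\{u\}$.
\end{proof}

\section{Proof of Theorem \ref{SafeLower}}\label{AppSafe}

We use Janson's inequality \cite[Theorem 2.14]{JLR}. Let $\Gamma$ be a random subset of a finite set, with elements included independently, and let $(E_\alpha)$ be a family of nonempty subsets. Put $\mu=\sum_\alpha\Pr(E_\alpha\subseteq\Gamma)$ and $\Lambda=\sum\Pr(E_\alpha\cup E_\beta\subseteq\Gamma)$, where the second sum is over ordered pairs with $E_\alpha\cap E_\beta\neq\varnothing$, including $\alpha=\beta$. Then the probability that $\Gamma$ contains no $E_\alpha$ is at most $\exp(-\mu^2/(2\Lambda))$. The way we apply it in Claim 3, after passing to a well-spread subfamily, comes from work on sunflowers \cite{Rossman,ALWZ}.

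\begin{proof}
Put $\lambda=\log n$, $\delta=\lambda^{-2}$, and $\kappa=\lambda^8$. Suppose that $S=\{f_1,\dots,f_k\}$ is a counterexample, so $k\leq\lambda^2/(100\log\lambda)\leq\lambda^2$. For a tournament $T$ on $C$, let $F(T)\in C^k$ be the tuple of winners in a profile realizing $T$. This is well defined because the methods are margin-based. Let $\cR$ be the range of $F$.

For distinct $t,t'\in C^k$, let $J$ be the set of positions where they differ. Say that $t'$ \textit{overtakes} $t$ in $T$ if $t'_j$ beats $t_j$ for all $j\in J$, and the sets $\{t'_j\mid j\in J\}$ and $\{t_j\mid j\in J\}$ are disjoint. Call a tuple \textit{dominating} if its set of entries is.

\textbf{Claim 1}: $F(T)$ is dominating in $T$. Otherwise some $x$ beats every entry. Realize $T$ with a voter whose ranking is $\In(x)\,x\,\Out(x)$. By moving $x$ to the top, she makes it the Condorcet winner and gains under every method.

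\textbf{Claim 2}: no member of $\cR$ overtakes $F(T)$ in $T$. Suppose that $t'=F(T')$ overtakes $t=F(T)$. Let $G$ be the directed graph with the edges $t'_j\to t_j$ for $j\in J$. It is a subgraph of $T$ with no directed path of length two. Consider an edge $x\to y$ of $T$ that is reversed in $T'$. Merging $x$ and $y$ in $G$, and discarding any resulting loop, creates no directed cycle. Moreover, $y\to x$ is not in $G$. So some ranking puts $x$ immediately above $y$ and puts $t'_j$ above $t_j$ for every $j\in J$.

Realize $T$ with one such voter for each reversed edge, and let each of these voters swap her own $x$ and $y$. The new profile realizes $T'$. Every one of these voters gains under $f_j$ for $j\in J$, and the other outcomes are unchanged. This is a safe manipulation, a contradiction.

Call a random tournament \textit{admissible} if its edges are oriented independently and each orientation of each edge has probability at least $\delta$. Let $\cR_0$ be the set of $t\in\cR$ such that, for some admissible random tournament, the probability that no member of $\cR$ overtakes $t$ exceeds $\exp(-\lambda^4/8)$. Note that $\cR_0$ depends only on $\cR$.

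\textbf{Claim 3}: $|\cR_0|\leq(k\kappa)^k\leq 2^{\lambda^2/10}$. The second inequality holds because $k\kappa\leq\lambda^{10}$. Suppose that the first fails. There are at most $k^k$ patterns of equalities among $k$ entries, so more than $\kappa^k$ members of $\cR_0$ share a pattern. Keep only one position from each class of equal entries. This does not affect overtaking among these tuples. We obtain a family $\cA$ of more than $\kappa^k$ tuples, of a common length at most $k$, each with distinct entries.

Choose an assignment of candidates to $w$ positions, with $w\geq 0$ as large as possible, such that the family $\cB\subseteq\cA$ of tuples extending it has size at least $\kappa^{-w}|\cA|$. Then $|\cB|>1$, so the set $J$ of unassigned positions has size $h\geq 1$. By maximality,
\begin{equation}\label{Spread}
\text{at most $\kappa^{-i}|\cB|$ members of $\cB$ have prescribed values at $i$ given positions of $J$.}
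\end{equation}
Fix $t\in\cB$. Let $\cB'$ consist of the $t'\in\cB$ with $t'_j\neq t_l$ for all $j,l\in J$. By (\ref{Spread}), $|\cB'|\geq(1-k^2/\kappa)|\cB|\geq|\cB|/2$.

A tuple $t'\in\cB'$ overtakes $t$ exactly when the tournament contains the $h$ distinct edges $E_{t'}=\{t'_j\to t_j\mid j\in J\}$. All these edges point into $\{t_j\mid j\in J\}$ from outside, so no pair of candidates occurs in both directions. In an admissible tournament they are therefore present independently, each with probability at least $\delta$. Lowering these probabilities to exactly $\delta$ can only increase the probability that no $E_{t'}$ is present. After doing so, we have $\mu=|\cB'|\delta^h$. Also, $|E_{t'}\cap E_{t''}|$ is the number of positions of $J$ where $t'$ and $t''$ agree. So (\ref{Spread}) gives
\[\Lambda\leq|\cB'|\sum_{i=1}^h\binom hi\kappa^{-i}|\cB|\,\delta^{2h-i}\leq 2\mu^2\left(\Big(1+\frac1{\kappa\delta}\Big)^h-1\right)\leq\frac{4k\mu^2}{\kappa\delta}\leq\frac{4\mu^2}{\lambda^4}.\]
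By Janson's inequality, in every admissible tournament $t$ escapes being overtaken with probability at most $\exp(-\lambda^4/8)$. This contradicts the choice of $t$ from $\cR_0$ and proves the claim.

\textbf{Claim 4}: there is a tournament in which every member of $\cR\setminus\cR_0$ is overtaken by a member of $\cR$, and no member of $\cR_0$ is dominating.

First we choose a set $X\subseteq C$. Let $q=\lfloor\lambda/4\rfloor$, and include each candidate in $X$ independently with probability $n^{-1/2}$. A given tuple has at least $q$ distinct entries in $X$ with probability at most
\[(kn^{-1/2})^q\leq 2^{-(1/8-o(1))\lambda^2}.\]
Also, $|X|\geq\sqrt n/2$ with probability tending to 1. By Claim 3 and a union bound, for large $n$ we can fix $X$ such that $|X|\geq\sqrt n/2$ and every member of $\cR_0$ has fewer than $q$ distinct entries in $X$.

Now orient the edges independently. An edge between $X$ and $C\setminus X$ is won by its endpoint in $X$ with probability $1-\delta$. All other edges are decided by fair coins. This random tournament is admissible. Since $|\cR|\leq n^k\leq 2^{\lambda^3}$, the probability that some member of $\cR\setminus\cR_0$ is not overtaken is at most $2^{\lambda^3}\exp(-\lambda^4/8)=o(1)$.

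Next, let $t\in\cR_0$. Each $x\in X$ that is not an entry of $t$ beats all entries of $t$ with probability at least $2^{-q}(1-\delta)^k\geq n^{-1/4}/4$. These events are independent for different $x$. So the probability that some member of $\cR_0$ is dominating is at most
\[2^{\lambda^2/10}\exp\!\big(-(\sqrt n/2-k)\,n^{-1/4}/4\big)=o(1).\]
This proves Claim 4 for large $n$.

Let $T$ be the tournament from Claim 4. By Claim 1, $F(T)\notin\cR_0$. By Claim 2, $F(T)\notin\cR\setminus\cR_0$. Since $F(T)\in\cR$, we have a contradiction.
\end{proof}

\end{document}
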